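\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\Elo}{\underline{E}_{fn}}
\newcommand{\Eup}{\overline{E}_{fn}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}

\begin{document}

\title{Optimum One--Bit Gaussian Watermark Embedding for the
Hypercone Detector: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2008, Comesa\~na, Merhav and Barni gave an explicit embedding rule for
one--bit watermarking with a Gaussian host, an additive Gaussian attack and
the double--hypercone detector, and asserted that it maximizes the
false--negative exponent. We obtain their rule by completing one square.
With the host energy measured orthogonally to the watermark (the unadjusted
rule can fail), we prove that the rule maximizes their expression for the
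exponent for all positive variances. It also maximizes the true exponent
when there is no attack, and does so up to $O(\sigma_Z^4)$ as the attack
variance $\sigma_Z^2$ tends to zero. For fixed $\sigma_Z>0$, the assertion
about the true exponent is false unless the optimum exponent is zero, in
line with the authors' later restriction to high SNR. Our argument, one
Chernoff bound and one change of measure, covers that case too: it gives the
optimum exponent and an optimum embedder, which depends on the variances.
\end{abstract}

\begin{IEEEkeywords}
One--bit watermarking, informed embedding, error exponents, Chernoff bound,
change of measure.
\end{IEEEkeywords}

\section{Introduction}

An embedder that sees the host signal can spend part of its distortion
budget on cancelling it. This principle, which goes back to Costa
\cite{Costa}, also applies to one--bit watermarking, where the receiver only
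decides whether a given watermark is present. The design question is then
how to split the budget between weakening the host and strengthening the
watermark. The works closest to ours are the following.

\medskip\noindent
{\em Cox et al.\ \cite{Cox,Miller}}: These papers study informed embedding
for the normalized--correlation detector, and measure robustness by the
energy of the orthogonal noise that a marked signal can tolerate. That
measure is the quadratic form $T$ used below.

\medskip\noindent
{\em Merhav and Sabbag \cite{MS}}: The problem is posed there in terms of
error exponents. For a Gaussian host of unknown variance, the double
hypercone is shown to be asymptotically optimum among detectors based on
energy and correlation, and the attack--free embedding problem is reduced to
the plane of the host and the watermark.

\medskip\noindent
{\em Comesa\~na, Merhav and Barni \cite{CMB,CMB10}}: In \cite{CMB}, an
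expression for the false--negative exponent of a general embedder is
extracted from a sixfold integral by the saddle--point method. The main
result, \cite[Theorem~2]{CMB}, maximizes this expression by calculus and
arrives at a rule that involves neither variance. The journal version
\cite{CMB10} also starts from the exponent of a general embedder. It
recognizes that the optimum usually depends on the variances, and claims a
universal optimum only at high SNR.

\medskip\noindent
{\em Furon \cite{Furon}}: This work extends the analysis of the same
detector to nonvanishing noise, and derives from the false--negative
exponent a measure of robustness.

\medskip
Here we give a proof that never evaluates the exponent of a general
embedder. One algebraic identity exhibits the rule and shows, in a few
lines, that it maximizes the expression of \cite{CMB}. For the true
exponent, we apply a Chernoff bound to the proposed embedder, and bound all
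its competitors at once by the same identity and a change of measure. Both
techniques are standard: see \cite{MM} for Chernoff bounds on
correlation and energy detectors, and the sphere--packing argument in
\cite{CK} for the change of measure. We need no $\chi^2$ or angular
densities, no saddle--point method and no large deviations theorem.

The statement in \cite{CMB} cannot be proved exactly as printed, for two
reasons. First, the rule is derived there for hosts orthogonal to the
watermark, and it needs an adjustment for other hosts. Second, the
expression being maximized overestimates the true exponent when the attack
variance and the optimum exponent are both positive, and then the rule is
not optimum. We prove both of these facts, and we prove the optimality of
the adjusted rule in every remaining case and in the high--SNR
limit.\footnote{The full texts of \cite{CMB10} and \cite{Furon} were not
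available to us. Our detailed comparisons are therefore with \cite{CMB}, and
we claim no priority for the value of the optimum exponent under noise.}

Section~\ref{sec:not} fixes the model, and Section~\ref{sec:det} presents
the identity and the embedders. Section~\ref{sec:exp} finds the optimum
exponent, and Section~\ref{sec:opt} proves the main theorem.
Section~\ref{sec:free} treats the attack--free case, and
Section~\ref{sec:con} concludes.

\section{Notation and Problem Formulation}\label{sec:not}

Capital letters denote random quantities. Fix a watermark
$\bm u\in\{-1,+1\}^n$. For $\bm a\in\mathbb R^n$, let
$a_1=\langle\bm a,\bm u\rangle/\sqrt n$ be its coordinate along $\bm u$, and
let $\bm a_\perp$ be its projection orthogonal to $\bm u$.

The host $\bm X\sim\calN(0,\sigma_X^2I)$ and the attack
$\bm Z\sim\calN(0,\sigma_Z^2I)$ are independent, with $\sigma_X>0$ and
$\sigma_Z\ge0$. Their joint law is $P$. An {\em embedder} $f$ is a sequence,
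indexed by $n$, of measurable maps $\bm x\mapsto\bm y=\bm x+\bm w$ with
$\|\bm w\|^2\le nD$ for all $\bm x$, where $D>0$. The detector observes
$\bm S=\bm Y+\bm Z$.

As in \cite{CMB}, the detection region for a prescribed false--positive
exponent $\lambda>0$ is the double hypercone
$\Lambda=\{\bm s:s_1^2\ge\|\bm s\|^2\cos^2\beta\}$, where
$\beta=\arcsin(e^{-\lambda})$. It is fixed throughout. Let
$P_{fn}=P(\bm S\notin\Lambda)$. We write $\Elo(f)$ and $\Eup(f)$ for the
lower and upper limits of $-\frac1n\ln P_{fn}$, and $E_{fn}(f)$ when they
agree. We abbreviate
\[
c=\cos^2\beta,\qquad p=\sin^2\beta,\qquad t=\tan^2\beta,\qquad
g(x)=\tfrac12(x-1-\ln x).
\]

Two elementary facts will be used. If $G\sim\calN(m,\sigma^2)$ and
$a\sigma^2<1$, then
\begin{equation}\label{mgf}
\mathbb E\,e^{aG^2/2}=(1-a\sigma^2)^{-1/2}
\exp\Big\{\frac{am^2}{2(1-a\sigma^2)}\Big\}.
\end{equation}
For any law $Q$ of $(\bm X,\bm Z)$, the data processing inequality for the
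Kullback--Leibler divergence $\calD$, applied to the detector's decision,
gives
\begin{equation}\label{dpi}
Q(\bm S\notin\Lambda)\,\ln(1/P_{fn})\le\calD(Q\|P)+\ln2 .
\end{equation}

\section{Detection and Embedding}\label{sec:det}

Put $T(\bm s)=ts_1^2-\|\bm s_\perp\|^2$, so that a false negative is the
event $T(\bm S)<0$. Since $t-1/c=-1$ and $p+c=1$, expanding the squares
shows that for all $\bm x$ and $\bm w$,
\begin{equation}\label{id}
\boxed{\;T(\bm x_\perp+\bm w)=t\|\bm w\|^2-p\|\bm x_\perp\|^2
-\frac1c\,\|\bm w_\perp+c\,\bm x_\perp\|^2.\;}
\end{equation}
To make this large, one should use the whole budget and take
$\bm w_\perp=-c\,\bm x_\perp$. More generally, let $f_\gamma$ be the
embedder
\begin{equation}\label{emb}
\bm w_\perp=-\gamma\,\bm x_\perp,\qquad
w_1=\operatorname{sgn}(x_1)\sqrt{nD-\gamma^2\|\bm x_\perp\|^2},
\end{equation}
with $\operatorname{sgn}(0)=1$, and with $\bm w=0$ if the radicand is
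negative.

In \cite{CMB}, the host is described by $r=\|\bm x\|^2/n$ and
$\alpha=\arcsin(x_1/\|\bm x\|)$. The vector $\bm w/\sqrt n$ is described by
its coordinates $\bm v=(v_1,v_2,v_3)$ along $\bm u$, along $\bm x_\perp$,
and orthogonal to both. Theorem~2 of \cite{CMB} asserts that the exponent is
maximized, subject to $\|\bm v\|^2\le D$, by
\begin{equation}\label{vstar}
\bm v^*=\big(\pm\sqrt{D-r\cos^4\beta},\ -\sqrt r\cos^2\beta,\ 0\big),
\end{equation}
the sign being that of $x_1$. Its proof takes the exponent of a rule
$\bm v=\bm v(r,\alpha)$ to be
\begin{equation}\label{J}
J(\bm v)=\inf\big\{g(r/\sigma_X^2)+g(q/\sigma_Z^2)-\ln\cos\alpha:\
r,q>0,\ |\alpha|<\pi/2,\ q\ge T_1\big\},
\end{equation}
where $T_1=T(\bm x+\bm w)/n$ is a function of $(r,\alpha,\bm v)$; see
\cite[eq.~(8)]{CMB}.

Formula (\ref{vstar}) is derived in \cite{CMB} at $\alpha=0$, where it is
exactly $f_c$. For other $\alpha$, the rule $f_c$ is (\ref{vstar}) with $r$
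replaced by $\|\bm x_\perp\|^2/n$. This is the adjustment mentioned in the
Introduction.

\section{The False--Negative Exponent}\label{sec:exp}

For $0\le\xi<1/\max(p\sigma_X^2,\sigma_Z^2)$, let
\[
F(\xi)=\frac12\left[\frac{\xi tD}{1+\xi t\sigma_Z^2}
+\ln(1-\xi p\sigma_X^2)+\ln(1-\xi\sigma_Z^2)\right].
\]
This function is strictly concave, vanishes at $0$, and tends to $-\infty$
at the right endpoint. Let $\theta$ be its maximizer and let
$E^*=F(\theta)$. Then $E^*>0$ if and only if $\theta>0$, which happens if
and only if $2F'(0)=tD-p\sigma_X^2-\sigma_Z^2>0$.

\begin{theorem}\label{th1}
Let $D,\lambda,\sigma_X>0$ and $\sigma_Z\ge0$. With the detector $\Lambda$,
every embedder satisfies $\Eup(f)\le E^*$, and
$E_{fn}(f_{\gamma^*})=E^*$ for $\gamma^*=c+p\theta\sigma_Z^2$.
\end{theorem}

\noindent{\it Proof.} Set
\[
k=\frac1{1+\theta t\sigma_Z^2},\qquad
r^*=\frac{\sigma_X^2}{1-\theta p\sigma_X^2},\qquad
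q^*=\frac{\sigma_Z^2}{1-\theta\sigma_Z^2}.
\]
Since $\theta$ maximizes $F$,
\begin{equation}\label{foc}
2F'(\theta)=k^2tD-pr^*-q^*\le0,\quad\text{with equality if }\theta>0.
\end{equation}

{\em Direct part.} Let $A=kt$ and $B=1/(1-\theta\sigma_Z^2)\ge1$, and put
$K=A\gamma^2+B(1-\gamma)^2$. As $1/A+1/B=1/p$ and $p/A=\gamma^*$, we have
$K=p+(A+B)(\gamma-\gamma^*)^2$. Rule (\ref{emb}) gives
$y_1^2\ge nD-\gamma^2\|\bm x_\perp\|^2$ and
$\bm y_\perp=(1-\gamma)\bm x_\perp$. Hence, by (\ref{mgf}),
\begin{align*}
P(T(\bm S)<0\mid\bm x)\le\mathbb E\big[e^{-\theta T(\bm S)/2}\mid\bm x\big]
&\le B^{n/2}\exp\{-\tfrac\theta2(Ay_1^2-B\|\bm y_\perp\|^2)\}\\
&\le B^{n/2}\exp\{-\tfrac\theta2(nAD-K\|\bm x_\perp\|^2)\}.
\end{align*}
If the radicand in (\ref{emb}) is negative, the last expression is at least
$1$, so it bounds the probability for every $\bm x$. Averaging over $\bm X$
by (\ref{mgf}) gives, provided that $\theta K\sigma_X^2<1$,
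\begin{equation}\label{direct}
\Elo(f_\gamma)\ge\tfrac12\big[\theta AD-\ln B+\ln(1-\theta K\sigma_X^2)\big]
=E^*+\tfrac12\ln\big[1-\theta r^*(A+B)(\gamma-\gamma^*)^2\big].
\end{equation}
The proviso says that the last bracket is positive. In particular,
$\Elo(f_{\gamma^*})\ge E^*$.

{\em Converse part.} Take any embedder and any $r>0$. Define a law $Q$ under
which the noise undoes part of the embedding:
\[
\bm X\sim\calN(0,rI),\qquad \bm Z=-(1-k)\bm W+\bm N,
\]
where $\bm N\sim\calN(0,q^*I)$ is independent of $\bm X$. By the chain rule
and the formula for the divergence between Gaussian laws,
\[
\frac1n\calD(Q\|P)\le C(r)\triangleq
g(r/\sigma_X^2)+g(q^*/\sigma_Z^2)+\frac{(1-k)^2D}{2\sigma_Z^2}.
\]
If $\sigma_Z=0$, then $\bm Z=0$ under both laws and the last two terms are
omitted. Substituting $r^*/\sigma_X^2-1=\theta pr^*$,
$q^*/\sigma_Z^2-1=\theta q^*$ and $(1-k)/\sigma_Z^2=\theta tk$, and using
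(\ref{foc}), we find
\[
C(r^*)=F(\theta)-\theta F'(\theta)=E^*.
\]

Under $Q$ we have $\bm S=\bm X+k\bm W+\bm N$. Here $X_1+N_1$ has a fixed
law, $|W_1|\le\sqrt{nD}$, and
$\langle\bm X_\perp+k\bm W_\perp,\bm N_\perp\rangle$ has mean zero and
variance $O(n)$. Also $\|\bm N_\perp\|^2/n\to q^*$ and
$\|\bm X_\perp\|^2/n\to r$ in probability. So
$T(\bm S)/n=T(\bm X_\perp+k\bm W)/n-q^*+o(1)$, where $o(1)$ tends to zero in
$Q$--probability. By (\ref{id}) and (\ref{foc}),
\begin{equation}\label{conv}
\frac{T(\bm S)}n\le p(r^*-r)
-\frac{\|k\bm W_\perp+c\bm X_\perp\|^2}{cn}+o(1).
\end{equation}
For $r>r^*$ it follows that $Q(\bm S\notin\Lambda)\to1$, and (\ref{dpi})
yields $\Eup(f)\le C(r)$. Now let $r\downarrow r^*$. \hfill$\blacksquare$

\section{The Optimum Watermarking Displacement Signal}\label{sec:opt}

We turn to the main theorem. Part (a) is the maximization carried out in
\cite[Theorem~2]{CMB}, and its proof uses only (\ref{id}). Parts (b) and (c)
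determine when the same rule maximizes the true exponent.

\begin{theorem}\label{th2}
Fix $D,\lambda,\sigma_X>0$. With the detector $\Lambda$, the embedder $f_c$,
which depends on neither variance, has the following properties.
\begin{itemize}
\item[(a)] For every $\sigma_Z>0$, it maximizes $J$ over all rules
$\bm v(r,\alpha)$ with $\|\bm v\|^2\le D$. The maximum is
\[
J^*=\min\{g(r/\sigma_X^2)+g(q/\sigma_Z^2):\ r,q>0,\ pr+q\ge tD\}.
\]
\item[(b)] If $\sigma_Z=0$ or $E^*=0$, then $E_{fn}(f_c)=E^*$. As
$\sigma_Z\to0$, we have $E^*-\Elo(f_c)=O(\sigma_Z^4)$.
\item[(c)] If $\sigma_Z>0$ and $E^*>0$, then $\Eup(f_c)<E^*$. The same holds
for the unadjusted rule (\ref{vstar}).
\end{itemize}
\end{theorem}

\noindent{\it Proof.} (a) At $\alpha=0$, identity (\ref{id}) gives
$T_1\le tD-pr$ for every rule, with equality exactly at (\ref{vstar}). So
$(r,0,q)$ is feasible in (\ref{J}) whenever $pr+q\ge tD$, and $J\le J^*$.
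For $f_c$, the choice of sign and (\ref{id}) give
$T_1\ge T(\bm x_\perp+\bm w)/n\ge tD-pr$ at every $\alpha$, unless the
radicand is negative, in which case $pr>pD/c^2>tD$. Thus every feasible
point has $pr+q\ge tD$, and $J\ge J^*$.

(b) If $\sigma_Z=0$ or $\theta=0$, then $\gamma^*=c$ and Theorem~\ref{th1}
applies. Otherwise, (\ref{foc}) gives $r^*\le D/c$. Moreover
$\theta<1/(p\sigma_X^2)$, $A\le t$, and $B\to1$ as $\sigma_Z\to0$. Since
$\gamma^*-c=p\theta\sigma_Z^2$, the last bracket in (\ref{direct}) is
$1-O(\sigma_Z^4)$ at $\gamma=c$.

(c) Now $k<1$ and $\sigma_X^2<r^*\le D/c$. Take $r\in(\sigma_X^2,r^*)$ in
the definition of $Q$, so that $c^2r<D$. For either rule,
$\|\bm W_\perp+c\bm X_\perp\|^2/n\to0$ in $Q$--probability, because
$\alpha\to0$. The right side of (\ref{conv}) therefore tends to
$p(r^*-r)-c(1-k)^2r$, which is negative for $r$ close to $r^*$. By
(\ref{dpi}), $\Eup\le C(r)<C(r^*)=E^*$. \hfill$\blacksquare$

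\subsection{Discussion}

The derivation of (\ref{J}) in \cite{CMB} discards the noise components in
the span of $\bm u$, $\bm x$ and $\bm w$ (the term $T_2$ there). These
components are typically of order $1$, but they reach order $\sqrt n$ at a
finite cost in the exponent, so they cannot be neglected. In our converse
they appear as $-(1-k)\bm W$. Only $k\bm W$ survives, and the square in
(\ref{conv}) vanishes when $k\gamma=c$, that is, when $\gamma=\gamma^*$.

The omission does change the exponent. For $\mu<1$, the inequality
$g((1-\mu)x)\ge0$ reads $2g(x)\ge\mu x+\ln(1-\mu)$. Using it with
$\mu=\theta p\sigma_X^2$ and $\mu=\theta\sigma_Z^2$ gives
\begin{equation}\label{gap}
2J^*\ge\theta tD+\ln(1-\theta p\sigma_X^2)+\ln(1-\theta\sigma_Z^2)\ge2E^*,
\end{equation}
and the second inequality is strict in case (c).

\subsection{A Numerical Example}

Let $\beta=\pi/4$, $\sigma_X^2=2$, $\sigma_Z^2=1$ and $D=9$. Equality holds
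in (\ref{foc}) at $\theta=1/2$. The optimum exponent is
$E^*=3/2-\ln2\approx0.81$, whereas $J^*=2g(9/2)\approx2.00$. The optimum is
attained by cancelling a fraction $\gamma^*=3/4$ of $\bm x_\perp$, rather
than $c=1/2$.

\section{The Attack--Free Case}\label{sec:free}

For $\sigma_Z=0$, condition (\ref{foc}) gives $r^*=\max(\sigma_X^2,D/c)$.
Since $E^*=C(r^*)$ and $c=1-e^{-2\lambda}$,
\begin{equation}\label{free}
E_{fn}(f_c)=E^*=
g\left(\max\left\{1,\frac{D}{\sigma_X^2(1-e^{-2\lambda})}\right\}\right),
\end{equation}
which is the attack--free exponent stated in \cite{CMB}. As
$\sigma_Z\downarrow0$, the function $F$ increases pointwise to its
attack--free version. Hence $E^*$ tends to (\ref{free}), and by
Theorems~\ref{th1} and~\ref{th2}(b), so do $\Elo(f_c)$ and $\Eup(f_c)$. Thus
$f_c$ is also universally optimum in the high--SNR limit.

It remains to show that the unadjusted rule (\ref{vstar}) can fail even
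without an attack. Take $\sigma_X=1$ and $D=4$, and let
$\bm X\sim\calN(\bm u,I)$ under $Q$, so that $\calD(Q\|P)=n/2$. In
$Q$--probability, $(r,\alpha)\to(2,\pi/4)$ and
\[
T(\bm Y)/n\to t\big(1+\sqrt{4-2c^2}\big)^2-\big(1-c\sqrt2\big)^2 .
\]
This is negative for large $\lambda$, since then $t\to0$ and $c\to1$: the
rule subtracts more than all of $\bm x_\perp$ and overshoots the cone. By
(\ref{dpi}), its exponent is at most $1/2$, while $E^*=g(4/c)>0.8$. It does
not maximize $J$ for small $\sigma_Z>0$ either. Indeed, the point
$(r,\alpha,q)=(2,\pi/4,\sigma_Z^2)$ gives $J\le1/2$, while
$J^*\ge E^*>0.8$ by (\ref{gap}).

\section{Conclusions}\label{sec:con}

The embedding rule of Comesa\~na, Merhav and Barni is the one that uses the
whole distortion budget and annihilates the last square in (\ref{id}). In
the form $f_c$, it maximizes their expression for all positive variances,
and it is optimum for the hypercone detector without an attack and in the
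high--SNR limit. Under a Gaussian attack of fixed power, the optimum is
attained by replacing the fraction $\cos^2\beta$ with
$\cos^2\beta+\theta\sigma_Z^2\sin^2\beta$, which requires knowledge of the
variances. Other detectors and non--Gaussian attacks are not addressed here.

\end{document}
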